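# THE CANDIDATE BUDGET: OPTIMAL RATES FOR COMPLEMENTARY REFERENCE SELECTION IN ANOMALY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GRef chooses $K$ normal references for an anomaly detector in two stages. A shared encoder retrieves $M$ candidates from a pool of $N$ images, and maximal marginal relevance (MMR) picks candidates meant to complement one another. We ask how much complementarity such a pipeline can deliver. For patchwise nearest-neighbor detection of products with $d$ latent factors, we determine the optimal detection threshold over all shared encoders and all re-rankers. In bounded embedding dimension and for moderate $M$, it has order $(NM^{\kappa-1})^{-1/d}$, where $\kappa\in[1,K]$ is a fractional cover number of the product. An embedding of dimension $D$ multiplies the effective candidate budget by $e^{\Theta(D)}$. Preserving global similarity forfeits this gain. With any bi-Lipschitz encoder and a large pool, re-ranking by pairwise similarities can at most halve the expected residual of plain Top-$K$ retrieval, whatever $M$, $K$ and $d$ are. In contrast, with a hashing encoder of dimension $O(\log N)$, unmodified MMR attains the rate of the best $K$-subset of the whole pool from a constant number of candidates.

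## 1 INTRODUCTION

Many industrial anomaly detectors score each region of a query by its distance to regions of normal images (Cohen & Hoshen, 2020; Roth et al., 2022). Different regions may be explained by different images. A good reference set therefore need not contain any image that resembles the whole query.

GRef (Anonymous, 2026) builds a selector on this observation. It pretrains an encoder to preserve the cosine similarities of concatenated regional features, retrieves $M$ candidates, and keeps $K$ of them by MMR (Carbonell & Goldstein, 1998). Its ablations leave a puzzle. More candidates should offer more complementary combinations, yet raising $M$ brings no consistent improvement. Moving the MMR weight between 0.5 and 0.9 changes Image AUROC by at most 0.12 points. GRef's generalization bound compares population risk with empirical risk, and does not say how small either can be under given budgets.

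We therefore ask what the candidate budget is worth, and which part of the pipeline decides whether that value is realized. We make three contributions.

- We determine the optimal detection threshold as a function of $N$, $M$ and the embedding dimension $D$. The lower bound covers every measurable shared encoder and every re-ranker. The bounds match up to a constant factor and a constant multiplying $D$.
- We show that a bi-Lipschitz encoder followed by similarity-only re-ranking gains at most a factor of two over Top-$K$ in the large-pool limit. On the same candidates, a re-ranker that inspects regions can gain a power of $M$.
- We construct an encoder with which GRef's selection rule is rate-optimal among all ways of choosing $K$ references. Its dimension $O(\log N)$ has the least possible order.

## 2 RELATED WORK

**Complementary Selection** Explaining a query by pieces of several normal examples goes back at least to Boiman & Irani (2007). Product quantization rests on the related fact that $K$ codebooks of size $N$ yield $N^K$ combinations (Jégou et al., 2011). Coverage-based retrieval optimizes complementarity directly (Gupta et al., 2023; Zhang et al., 2026), and the usual submodular guarantees compare with the best subset of the available items. We study how good that subset can be after an optimal first stage. Brouillette et al. (2026) find experimentally that geometric diversification does not help on pools without near-duplicates. Theorem 2 proves a limit of this kind in our model.

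**Limits of Embedding Retrieval** Weller et al. (2025) and Bangachev et al. (2026) bound the dimension needed to realize prescribed relevance sets. Agarwal et al. (2026) separate single-vector from multi-vector retrieval exponentially. These results concern exact realization of relevance matrices, with queries and documents embedded freely. Our data are i.i.d., a constant failure probability is allowed, and the second stage is unrestricted. Our obstruction comes from sharing the encoder and disappears without sharing (Appendix E). Neyshabur et al. (2013) showed a benefit of asymmetry for binary hashing.

**Tools** We use Shearer's projection inequality and the linear program that shows its tightness (Chung et al., 1986; Atserias et al., 2013). Our localization lemma adapts the cone argument of Stone (1977) and ideas from geometric separators (Miller et al., 1997; Har-Peled, 2011). The factor two extends a comparison of Gordon et al. (2006) between minima of independent and dependent Gaussian magnitudes. The extension uses the closure argument of Block & Savits (1976).

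## 3 ANALYSIS

We begin with the model.

**Definition 1** (Two-stage reference selection). *A normal image is identified with its factors $x\in[0,1]^d$, whose law $\mu$ has density in $[1/B,B]$. Region $p\in[P]$ depends on a nonempty set $F_p\subseteq[d]$ of factors, with $\bigcup_pF_p=[d]$. Its feature vector satisfies*

$$B^{-1}\|x_{F_p}-y_{F_p}\|_\infty\le\|v_p(x)-v_p(y)\|\le B\|x_{F_p}-y_{F_p}\|_\infty .\tag{1}$$

*The normal query $q$ and the pool $r_1,\dots,r_N$ are independent draws from $\mu$. An encoder is a Borel map $E$ from images to unit vectors in $\mathbb R^D$, $D\ge2$. It may depend on the product and the budgets, but is fixed before the images are drawn.*

*For $K\le M\le N$, the candidate set $\mathcal C_q$ consists of the $M$ pool images with largest $\langle E(q),E(r_j)\rangle$, with ties broken by index. A re-ranker is any measurable rule returning $K$ candidates $\mathcal S_q\subseteq\mathcal C_q$. The regional residuals and the image score are*

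$$f_p=\min_{r\in\mathcal S_q}\|v_p(q)-v_p(r)\|,\qquad f=\max_pf_p .$$

*For a false-alarm level $\delta\in(0,1)$, the resolution of the pipeline is $\tau=\inf\{t:\Pr(f>t)\le\delta\}$. Let $\tau^*(N,M,D)$ be its infimum over encoders and re-rankers.*

The resolution is the lowest usable alarm threshold. A defect that moves a regional feature more than $\tau$ away from all its normal values is flagged, whichever references are selected. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,K,B,\delta$, and may change between occurrences.

Three re-rankers will appear. *Top-$K$* keeps the first $K$ candidates. The *region-aware* re-ranker minimizes $f$ over all $K$-subsets of $\mathcal C_q$. *MMR* with weight $\lambda\in(0,1]$ starts from the first candidate and repeatedly adds the remaining candidate maximizing

$$\lambda\langle E(q),E(r)\rangle-(1-\lambda)\max_{r'\text{ selected}}\langle E(r),E(r')\rangle .\tag{2}$$

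This is GRef's rule, up to an increasing affine change of the score. We study two questions.

**Q1** What is the best resolution under given budgets and a given embedding dimension?

**Q2** When can a re-ranker that sees only pairwise similarities attain it?

### 3.1 Optimal Retrieval under a Candidate Budget

A *plan* is a family $\mathcal H$ of at most $K$ nonempty subsets of $[d]$ such that each $F_p$ is contained in one of them. It records which factors each reference is responsible for. For $a\in[0,1]^{\mathcal H}$, put

$$|a|=\sum_Ha_H,\qquad d(a)=\sum_{i=1}^d\min\Big\{1,\sum_{H\ni i}a_H\Big\}.$$

Call $a$ *admissible* if $|a|\ge1$. Then $d(a)\ge1$, because either some summand equals one or $d(a)=\sum_Ha_H|H|$. For real $M\ge1$, define

$$\varepsilon_{\mathcal H}(N,M)=\max_{a\text{ admissible}}\big(NM^{|a|-1}\big)^{-1/d(a)},\qquad \varepsilon_K(N,M)=\min_{\mathcal H}\varepsilon_{\mathcal H}(N,M).\tag{3}$$

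**Theorem 1** (Optimal resolution). *There are positive constants $c,C,c_1,c_2,M_0$, depending only on $d,K,B,\delta$, such that for all $D\ge2$ and $M_0\le M\le N$,*

$$c\,\varepsilon_K\big(N,e^{c_2D}M\big)\ \le\ \tau^*(N,M,D)\ \le\ C\,\varepsilon_K\big(N,e^{c_1D}M\big).$$

*The lower bound holds for all $K\le M\le N$. In particular, for fixed $D$, $\tau^*$ has order $\varepsilon_K(N,M)$ uniformly in $M_0\le M\le N$.*

Two numbers describe the main regimes. The first is $d_K=\min_{\mathcal H}\max_{H\in\mathcal H}|H|$, the number of factors that the busiest reference must match. The second is $\kappa_K$, the maximum over plans of the fractional cover number $\min\{|a|:d(a)=d\}$.

**Proposition 1** (Evaluating the rate).

1. *If $M\ge N$, then $\varepsilon_K=N^{-1/d_K}$.*
2. *If $1\le M\le N^{1/d}$, then $\varepsilon_K=(NM^{\kappa_K-1})^{-1/d}$.*
3. *Always $\varepsilon_K\ge(NM^{K-1})^{-1/d}$. Equality holds for all $1\le M\le N$ if the $F_p$ are disjoint and of equal size and $K$ divides $P$.*

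Appendices A and B contain the proofs. We draw two consequences.

- A single reference achieves order $N^{-1/d}$. In bounded dimension, a moderate candidate budget acts as if the pool were enlarged by the factor $M^{\kappa_K-1}$, and no training procedure can improve on this. Taking $M=N$ shows that the best $K$-subset of the whole pool has resolution of order $N^{-1/d_K}$.
- Embedding dimension and $\log M$ are interchangeable up to constants. Improving on $N^{-1/d}$ by any power of $N$ requires $D+\log M=\Omega(\log N)$.

### 3.2 Similarity-Only Reference Set Selection

GRef's pretraining asks the encoder to preserve the geometry of the concatenated features. We model this by requiring $E$ to be bi-Lipschitz, with arbitrary distortion and in arbitrary dimension.

Let $\Delta$ be the matrix of Euclidean distances among the embeddings of the query, indexed by $0$, and the candidates in rank order. It carries the same information as their cosines. A re-ranker is *similarity-only* if it returns the indices $\sigma(N^{1/d}\Delta)$ for a fixed rule $\sigma$ with the following regularity property. For almost every $(u_1,\dots,u_M)\in(\mathbb R^d)^M$ with increasing norms, $\sigma$ is locally constant at the distance matrix of $(0,u_1,\dots,u_M)$.

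Top-$K$ and MMR qualify. Indeed, (2) amounts to minimizing

$$\lambda\Delta_{0i}^2-(1-\lambda)\min_{j\text{ selected}}\Delta_{ij}^2 .\tag{4}$$

This rule ignores scale, and its ties lie in the zero sets of finitely many nonzero polynomials in $u$.

**Theorem 2** (Diversity gains at most a factor of two). *Fix a bi-Lipschitz encoder $E$ and budgets $K\le M$.*

1. *For each region $p$ and each similarity-only re-ranker $\sigma$, the limit $\ell_p(\sigma)=\lim_{N\to\infty}N^{1/d}\,\mathbb Ef_p$ exists, is finite, and satisfies*
$$\ell_p(\sigma)\ \ge\ \tfrac12\,\ell_p(\text{Top-}K)\ >\ 0 .$$
2. *For every $N>M$, the region-aware re-ranker satisfies $\mathbb Ef\le C_E\,N^{-1/d}M^{-(1/d_K-1/d)}$, where $C_E$ depends only on $d,K,B$ and the distortion of $E$.*

The proof is in Appendix C. When $d_K<d$, the candidate set contains much better combinations than its first $K$ members, but the distances cannot identify them. Near the query, distances are unchanged by rotating the candidates, whereas the regional residuals depend on their orientation. For MMR with $\lambda>1/2$, the lower bound persists when $M$ grows with $N$ (Appendix E).

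### 3.3 Optimal Selection with MMR

The obstruction in Theorem 2 can be removed by changing only the encoder.

**Theorem 3** (MMR with a hashing encoder). *Let $\lambda\in(0,1)$ and $N\ge M_0$. There is an encoder of dimension $O_{K,\lambda}(\log N)$ such that, for every $M_0\le M\le N$, Top-$M$ retrieval followed by MMR has resolution at most $CN^{-1/d_K}$.*

The proof is in Appendix D. The cosine of this encoder approximates the fraction of the plan's factor groups on which two images agree. MMR's redundancy penalty then discourages a second reference for a group that is already matched.

By Theorem 1, no choice of $K$ references has a better rate. If $d_K<d$ and $M$ is bounded, no encoder of dimension $o(\log N)$ attains this rate with any re-ranker.

## 4 EXAMPLES

**A region hierarchy.** Take GRef's quadtree with levels $0,1,2$ and attach one factor to each node. Let each of the 16 finest regions depend on its own factor and those of its ancestors, so that $d=21$. For $K=8$, assigning two sibling regions to each reference gives $d_8=4$ and $\kappa_8=8$. Table 1 compares the pipelines.

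Table 1: Rates for the quadtree product with eight references. The first two rows concern the expected score, and the others the resolution.

| Encoder | Re-ranker | Candidates | Rate |
|---|---|---|---|
| Bi-Lipschitz | Top-$K$ or MMR | any fixed $M$ | $\Theta(N^{-1/21})$ |
| Bi-Lipschitz | Region-aware | $M<N$ | $O(N^{-1/21}M^{-17/84})$ |
| Best of bounded dimension | Region-aware | $M_0\le M\le N^{1/21}$ | $\Theta(N^{-1/21}M^{-1/3})$ |
| Hashing, $D=O(\log N)$ | MMR | $M_0$ | $\Theta(N^{-1/4})$ |
| Any | Region-aware | whole pool | $\Theta(N^{-1/4})$ |

**Shared factors.** If some region depends on every factor, then $\kappa_K=1$ and $d_K=d$. Neither more candidates nor more dimensions improve the rate. If three regions depend on the three pairs from $\{1,2,3\}$, then $\kappa_3=3/2$. The effective pool size for moderate $M$ is then $N\sqrt M$, so fractional exponents do occur.

## 5 CONCLUSION AND LIMITATIONS

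A candidate budget can improve resolution polynomially, with exponents set by how regions share factors. A geometry-preserving encoder combined with similarity-only re-ranking realizes at most a factor of two of this gain. Changing either component can give a polynomial improvement.

These are theorems about a model. They are consistent with GRef's ablations but do not establish their cause. We treat aligned nearest-neighbor matching and i.i.d. pools, which excludes interpolating detectors and pools with duplicated images. The optimal encoders use the product's factors, and we do not show how to learn them from other products. The constants $c_1$ and $c_2$ are far apart. When $D$ is large compared with $\log N$, the lower bound of Theorem 1 reduces to the whole-pool bound, and Theorem 2 is the relevant restriction. We do not know whether its factor two is sharp.

## A PROOF OF PROPOSITION 1

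Fix a plan and let $h=\max_H|H|$, so that $d(a)\le h|a|$.

For part 1, $NM^{|a|-1}\ge N^{|a|}$, so every term in (3) is at most $N^{-1/h}$. The indicator of a largest $H$ attains this value.

For part 2, let $\kappa$ be the plan's fractional cover number. An optimal cover contributes the term $\varepsilon=(NM^{\kappa-1})^{-1/d}\le1/M$. Any $a$ can be completed to a cover by adding weight at most $d-d(a)$, so $|a|+d-d(a)\ge\kappa$. Hence

$$NM^{|a|-1}\varepsilon^{d(a)}\ge NM^{|a|-1+d-d(a)}\varepsilon^d\ge1,$$

and no term exceeds $\varepsilon$. Minimizing over plans proves parts 1 and 2.

For part 3, the all-ones vector gives the inequality. For a plan with $K$ equal disjoint parts, $d(a)=|a|d/K$. The corresponding term is $M^{-K/d}(M/N)^{K/(|a|d)}$, which is largest at $|a|=K$. Q.E.D.

We record two further properties of (3). First, $\varepsilon_K$ is nonincreasing in $M$, and

$$\varepsilon_K(N,M)\le L^K\varepsilon_K(N,LM)\qquad(L\ge1).\tag{5}$$

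Second, the hyperplanes $\sum_{H\ni i}a_H=1$ cut the admissible set into finitely many polytopes. On each, the logarithm of the term in (3) is a ratio of affine functions with positive denominator, so it is maximized at a vertex. These vertices do not depend on $N$ or $M$. Thus there is $\gamma=\gamma(d,K)>0$ such that the maximum is always attained at some $a$ with

$$|a|=1\quad\text{or}\quad|a|\ge1+\gamma.\tag{6}$$

## B PROOF OF THEOREM 1

We first bound the measure of queries that a fixed set of images can match. We then show that any shared encoder makes a substantial set of queries draw their candidates from one small part of the pool. Together these facts give the lower bound. Linear programming duality then supplies the matching encoder.

A set $S$ of images *$t$-matches $q$ along $\mathcal H$* if for each $H\in\mathcal H$ some $r\in S$ has $\|q_H-r_H\|_\infty\le t$. By (1), if $\mathcal C_q$ does so, the region-aware score is at most $Bt$. Conversely, if $f\le t$, then $\mathcal S_q$ $Bt$-matches $q$ along some plan. To obtain it, assign each region to its best reference and unite the sets $F_p$ assigned to each reference.

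### B.1 Queries Matched by a Fixed Set

We use Shearer's inequality in its fractional form (Chung et al., 1986; Atserias et al., 2013). Let $X\subseteq[g]^d$, and let sets $H_j\subseteq[d]$ have weights $b_j\ge0$ with $\sum_{j:\,i\in H_j}b_j\ge1$ for every $i$. Then $|X|\le\prod_j|X_{H_j}|^{b_j}$, where $X_H$ denotes coordinate projection.

**Lemma 1** (Counting). *Let $S$ be a fixed set of $n\ge1$ images, let $a$ be admissible for $\mathcal H$, and let $t>0$. The queries that $S$ $t$-matches along $\mathcal H$ have $\mu$-measure at most $Cn^{|a|}t^{d(a)}$.*

**Proof:** We may assume $t<1$. Divide each axis into $g=\lfloor1/t\rfloor$ equal intervals, so that $t\le1/g\le2t$. Let $X$ be the set of grid cells containing a matched query. An interval of length $2t$ meets at most three grid intervals, so $|X_H|\le3^dn$ for each $H\in\mathcal H$.

Give weight $a_H$ to $H$ and weight $(1-\sum_{H\ni i}a_H)_+$ to $\{i\}$. Shearer's inequality yields $|X|\le(3^dn)^{|a|}g^{d-d(a)}$. Each cell has measure at most $Bg^{-d}$. Q.E.D.

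### B.2 Localizing the Candidate Sets

Fix $z_1,\dots,z_N\in\mathbb R^D$. For $z\in\mathbb R^D$, let $I(z)$ index its $M$ nearest points, with ties broken by index, and let $\rho(z)$ be the $M$-th distance. Write $\mathbb B$ and $\mathbb B^\circ$ for closed and open balls. The next lemma needs no regularity of the measure, which is why it applies to arbitrary encoders.

**Lemma 2** (Localization). *Let $\omega$ be a Borel measure of finite mass $\pi>0$, carried by a Borel set $G$. Suppose $m>0$ and $\omega(\mathbb B^\circ(z,\rho(z)))\le m$ for all $z\in G$. Then some $J\subseteq[N]$ satisfies*

$$|J|\le\max\{M,\ 6\cdot25^DmN/\pi\},\qquad\omega\{z:I(z)\subseteq J\}\ge\min\{m,\pi\}.$$

**Proof:** If $\pi\le4m$, take $J=[N]$. If $\omega$ has an atom $z$ of mass at least $m$, take $J=I(z)$. Otherwise we repeatedly delete points from $G$. Let $G'$ be the remaining set and $\omega'=\omega|_{G'}$. While $\omega(G')>2m$, perform the following round.

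*Choose a group.* Let $s_0$ be the infimum of the radii of closed balls of $\omega'$-mass at least $2m$. It is finite. It is also positive, since otherwise the centers of shrinking such balls would accumulate at an atom of mass at least $2m$. Choose such a ball $\mathbb B(o,s)$ with $s<2s_0$. Every ball of radius $s/2$ then has $\omega'$-mass below $2m$.

Put $Z=G'\cap\mathbb B(o,s)$ and $J=\bigcup_{z\in Z}I(z)$. Every $z\in Z$ has $\rho(z)\le2s$, since otherwise $\mathbb B^\circ(z,\rho(z))$ would contain $Z$, which has mass at least $2m$. Thus the points indexed by $J$ lie in $\mathbb B(o,3s)$.

*Delete the queries that could reuse these points.* Delete all $z\in G'$ with $\|z-o\|\le\rho(z)+3s$. By the volumetric covering bound, $\mathbb B(o,6s)$ is covered by $25^D$ balls of radius $s/2$. The deleted mass inside it is therefore at most $2\cdot25^Dm$.

For the other deleted points, take $o$ as origin and divide their directions into at most $9^D$ Borel classes of diameter at most $1/2$. If $z,z'$ lie in the same class and $6s<\|z'\|\le\|z\|$, then

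$$\|z-z'\|\le\|z\|-\|z'\|+\tfrac12\|z'\|<\|z\|-3s\le\rho(z).$$

So the points of this class with norm at most $\|z\|$ have mass at most $m$. Letting $\|z\|$ reach or approach its supremum bounds the whole class by $m$. In total, the round deletes mass at most $3\cdot25^Dm$.

*Count the rounds.* Each round deletes $Z$, so the process ends. The number of rounds is at least $(\pi-2m)/(3\cdot25^Dm)\ge\pi/(6\cdot25^Dm)$. For every surviving $z$, the ball $\mathbb B(z,\rho(z))$ misses $\mathbb B(o,3s)$. Hence the sets $J$ from different rounds are disjoint, and the smallest of them satisfies both claims. Q.E.D.

### B.3 Completion of the Lower Bound

Suppose a pipeline has $\Pr(f\le t)\ge1-\delta$ for some $t>0$. There are at most $2^{dK}$ plans. So for some plan $\mathcal H$, the set $\mathcal C_q$ $Bt$-matches $q$ along $\mathcal H$ with probability at least $2\pi_0$, where $\pi_0=(1-\delta)2^{-dK-1}$.

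Put $c_2=(1+1/\gamma)\log25$ and $M'=e^{c_2D}M$. Choose $a$ attaining $\varepsilon_{\mathcal H}(N,M')$ and satisfying (6). It suffices to prove

$$N(M')^{|a|-1}t^{d(a)}\ge c\tag{7}$$

with $c\le1$. Since $d(a)\ge1$, this gives $t\ge c\,\varepsilon_{\mathcal H}(N,M')\ge c\,\varepsilon_K(N,M')$.

If $|a|=1$, condition on the pool and apply Lemma 1 to the whole pool. This gives (7).

Now let $|a|\ge1+\gamma$. Set $z_j=E(r_j)$ and $z=E(q)$, and let $\nu$ be the law of $z$. The expectation of $\nu(\mathbb B^\circ(z,\rho(z)))$ is the probability that a fresh image embeds strictly closer to $z$ than the $M$-th candidate. By exchangeability of this image and the pool, it is at most $M/(N+1)$.

Put $m=M/(\pi_0N)$. By Markov's inequality, with probability at least $\pi_0$ the query is matched and also $\nu(\mathbb B^\circ(z,\rho(z)))\le m$. Fix a pool for which the set $Q$ of such queries has $\mu(Q)\ge\pi_0$.

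Apply Lemma 2 to the image of $\mu|_Q$ under $E$, which is dominated by $\nu$. We obtain a fixed set of at most $C25^DM$ pool images. It contains $\mathcal C_q$ for a subset of $Q$ of measure at least $\min\{m,\pi_0\}\ge\pi_0M/N$, and so it matches all of these queries. Lemma 1 gives

$$\pi_0M/N\le C(25^DM)^{|a|}t^{d(a)}.$$

Finally, $|a|\le(1+1/\gamma)(|a|-1)$, so $25^{D|a|}\le e^{c_2D(|a|-1)}$. This proves (7). Q.E.D.

### B.4 Boxes and Codes

The upper bound partitions the cube into boxes whose shape is dual to the weights in (3).

**Lemma 3** (Optimal box). *Let $1\le M'\le N$ and $\varepsilon=\varepsilon_{\mathcal H}(N,M')$. There is $w\in[\varepsilon,1]^d$ with $\prod_iw_i=M'/N$ and $\prod_{i\in H}(w_i/\varepsilon)\le M'$ for all $H\in\mathcal H$.*

**Proof:** Maximize $\sum_iy_i$ subject to $0\le y_i\le\log(1/\varepsilon)$ and $\sum_{i\in H}y_i\le\log M'$ for all $H$. By linear programming duality, the optimum is

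$$\min_{a\in[0,1]^{\mathcal H}}\big[\,|a|\log M'+(d-d(a))\log(1/\varepsilon)\big].$$

For an optimal $y$, put $w_i=\varepsilon e^{y_i}$. Then $\prod_iw_i=\min_a(M')^{|a|}\varepsilon^{d(a)}$. By (3), the minimum over admissible $a$ is exactly $M'/N$. If $|a|<1$, let $h=\max_H|H|$. Since $\varepsilon^h\ge1/N$ and $d(a)\le h|a|$, the term is at least $(M'/N)^{|a|}\ge M'/N$. Q.E.D.

**Lemma 4** (Standard random codes). *If $n\ge1$, $\eta\in(0,1)$ and $L\le e^{\eta^2n/4}$, there are unit vectors $\phi_1,\dots,\phi_L\in\mathbb R^n$ whose pairwise inner products lie in $[-\eta,\eta]$.*

**Proof:** For normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $L(L-1)e^{-\eta^2n/2}<1$. Q.E.D.

### B.5 Completion of the Upper Bound

Set

$$T=\lceil B\log(4K/\delta)\rceil,\qquad\theta=\frac{\delta}{2^{d+2}KB},\qquad M_0=\lceil2T/\theta\rceil .\tag{8}$$

Let $\eta=1/(4K)$, $n=\lfloor(D-2)/K\rfloor$ and $L=\lfloor e^{\eta^2n/4}\rfloor$. Then $L\ge ce^{c_1D}$ with $c_1=1/(64K^3)$. Put $M'=\min\{N,\theta LM\}$, which is at least $T$. Choose a plan $\mathcal H$ attaining $\varepsilon=\varepsilon_K(N,M')$. By monotonicity, (5) and Proposition 1(1), we have $\varepsilon\le C\varepsilon_K(N,e^{c_1D}M)$. It remains to achieve resolution $C\varepsilon$.

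**Blocks and cells.** Round the sides $w_i$ from Lemma 3 up to powers of two, and tile the cube by the resulting *blocks*. Their volume lies in $[M'/N,2^dM'/N]$. Let $\bar\varepsilon$ be $\varepsilon$ rounded up to a power of two.

For each $H$, refine the blocks by halving one side at a time. First halve sides in $H$ until they all equal $\bar\varepsilon$. At this stage the volume is at least $\varepsilon^{|H|}\prod_{i\notin H}w_i\ge1/N$. Afterwards continue halving arbitrarily. From this sequence take the partition whose boxes have volume in $[T/N,2T/N)$, and call them *$H$-cells*. If it precedes the stage just described, their volume ratio is below $2T$. In either case, the sides of an $H$-cell in the coordinates of $H$ are at most $2T\bar\varepsilon\le4T\varepsilon$.

**Encoder.** Within each block, color the $H$-cells cyclically with $L$ colors, and let $c_H(x)$ be the color at $x$. Assign distinct unit vectors in $\mathbb R^2$ to the blocks, and let $u(x)$ be the vector of the block containing $x$. Define $E(x)$ by normalizing

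$$\big(\xi\,u(x),\ (\phi_{c_H(x)})_{H\in\mathcal H}\big)$$

and padding with zeros. The norm does not depend on $x$. If $n=0$, there is one color and we omit the second part.

Call $r$ a *companion* of $q$ if they share a block and $c_H(r)=c_H(q)$ for some $H$. For $n\ge1$, the second part contributes at least $3/4$ to the unnormalized inner product for companions, and at most $1/4$ for other images in the block. For sufficiently large $\xi$, all images in the query's block outrank all images outside it. Thus companions outrank all other images, also when $n=0$.

**Success probability.** A color class within a block has volume at most $(2^dM'/L+2T)/N$. The expected number of companions is therefore at most $KB(2^d\theta M+2T)\le\delta M/2$. With probability at least $1-\delta/2$, they all belong to $\mathcal C_q$.

Except with probability $Ke^{-T/B}\le\delta/4$, for every $H$ the query's $H$-cell contains a pool image. Each such image is a companion. When both events hold, $\mathcal C_q$ $4T\varepsilon$-matches $q$ along $\mathcal H$, and the region-aware score is at most $4BT\varepsilon$.

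The theorem's statement for fixed $D$ follows from (5). Q.E.D.

## C PROOF OF THEOREM 2

We first establish a tail inequality for linear images of a ball. It yields the factor two for a Poisson pool, which is the local limit of the actual pool. We then bound the region-aware score directly.

### C.1 A Tail Inequality

A nonnegative variable $X$ has *increasing failure rate average* (IFRA) if $\Pr(X>\alpha t)\ge\Pr(X>t)^\alpha$ for all $t\ge0$ and $\alpha\in(0,1)$.

**Lemma 5.** *If $U$ is uniform in the unit ball of $\mathbb R^d$, then $\|AU\|$ is IFRA for every matrix $A$.*

**Proof:** We first recall the argument of Block & Savits (1976). If $X$ is IFRA, then $\Pr(X/\alpha\in I)\ge\Pr(X\in I)^\alpha$ for every open or closed upper half-line $I$. For nondecreasing $g$ with values in $[0,1]$, put $G(s)=\Pr(g(X)>s)$. Then

$$\mathbb E\,g(X/\alpha)^\alpha\ge\int_0^1\alpha s^{\alpha-1}G(s)^\alpha\,ds\ge\Big(\int_0^1G\Big)^\alpha=(\mathbb Eg(X))^\alpha .$$

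The second inequality follows from $sG(s)\le\int_0^sG$.

Let $Y,W$ be independent IFRA variables, and let $\mathcal U\subseteq[0,\infty)^2$ be Borel and closed under increasing either coordinate. Apply the half-line inequality to $W$, and then the display to $Y$ with $g(y)=\Pr((y,W)\in\mathcal U)$. This gives

$$\Pr\big((Y,W)/\alpha\in\mathcal U\big)\ge\Pr\big((Y,W)\in\mathcal U\big)^\alpha.\tag{9}$$

We now induct on $d$. The case $A=0$ is trivial. By rotation and scaling, assume $A=\operatorname{diag}(1,A')$ with $\|A'\|\le1$. The variable $Y=|U_1|$ has a log-concave density, proportional to $(1-y^2)^{(d-1)/2}$ on $[0,1]$. Its survival function is thus log-concave and equals one at zero, so $Y$ is IFRA. This settles $d=1$.

For $d>1$, write $U=(U_1,\sqrt{1-Y^2}\,U')$, where $U'$ is independent of $U_1$ and uniform in the unit ball of $\mathbb R^{d-1}$. By induction, $W=\|A'U'\|\in[0,1]$ is IFRA. Moreover,

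$$\|AU\|=\psi(Y,W),\qquad\psi(y,w)=\sqrt{y^2+w^2-y^2w^2}.$$

On $[0,1]^2$, $\psi$ is nondecreasing in each coordinate and satisfies $\psi(\alpha y,\alpha w)\ge\alpha\psi(y,w)$. Take $\mathcal U=\{(y,w):\psi(y\wedge1,w\wedge1)>t\}$. Then $(Y,W)/\alpha\in\mathcal U$ implies $\psi(Y,W)>\alpha t$, and (9) completes the induction. Q.E.D.

### C.2 Comparison for a Poisson Pool

**Lemma 6.** *Let $u_1,u_2,\dots$ be the points of a homogeneous Poisson process in $\mathbb R^d$, in order of increasing norm. Let $\sigma$ choose $K$ indices using only the distances among $0,u_1,\dots,u_M$. For every matrix $A$,*

$$\mathbb E\min_{j\le K}\|Au_j\|\le2\,\mathbb E\min_{j\in\sigma}\|Au_j\|.$$

**Proof:** Condition on $\|u_{K+1}\|$ and rescale it to one. The first $K$ points, in random order, are now independent copies of $U$. Let $F$ be the distribution function of $\|AU\|$. Let $\Phi$ be that of $\|A\vartheta\|$ for a uniform unit vector $\vartheta$.

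Applying an independent uniform orthogonal matrix to the process preserves its conditional law and leaves $\sigma$ unchanged. Averaging over this matrix and taking a union bound gives

$$\Pr\Big(\min_{j\in\sigma}\|Au_j\|\le t\Big)\le\mathbb E\sum_{j\in\sigma}\Phi\Big(\frac t{\|u_j\|}\Big)\le\mathbb E\sum_{j\le K}\Phi\Big(\frac t{\|u_j\|}\Big)=KF(t).$$

Put $\Lambda=-K\log(1-F)\ge KF$, and let $\chi(s)$ be the length of $\{t\ge0:\Lambda(t)\le s\}$. Then

$$\mathbb E\min_{j\in\sigma}\|Au_j\|\ge\int_0^\infty(1-\Lambda)_+\,dt=\int_0^1\chi(s)\,ds,$$

$$\mathbb E\min_{j\le K}\|Au_j\|=\int_0^\infty e^{-\Lambda}\,dt=\int_0^\infty e^{-s}\chi(s)\,ds .$$

Lemma 5 gives $\Lambda(\alpha t)\le\alpha\Lambda(t)$, so $\chi(s)/s$ is nonincreasing. Let $k(s)=2\cdot\mathbf 1\{s\le1\}-e^{-s}$. Then $k(s)(\chi(s)-s\chi(1))\ge0$ for all $s>0$, and $\int_0^\infty sk(s)\,ds=0$. Therefore $\int_0^\infty k\chi\ge0$, which is the conditional form of the claim. Averaging completes the proof. Q.E.D.

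### C.3 Completion of the Proof

Choose $b>0$ and $\beta\ge1$ with $b\|x-y\|_\infty\le\|E(x)-E(y)\|\le b\beta\|x-y\|_\infty$. Let $R$ be the $(M+1)$-st smallest sup-norm distance from $q$ to the pool. Every candidate is within $\beta R$ of $q$, so every re-ranker has $f\le B\beta R$.

Given $q$, the $\mu$-measure of the sup-norm ball of radius $R$ has law $\mathrm{Beta}(M+1,N-M)$ and is at least $R^d/B$. Thus

$$\mathbb E[R^{2d}\mid q]\le6B^2(M/N)^2.\tag{10}$$

**Part 1.** By the theorems of Rademacher and Lebesgue, almost every interior $q$ is both a differentiability point of $E$ and $v_p$ and a Lebesgue point of the density. Fix such a $q$ and put

$$\Gamma=\big(\partial E(q)^\top\partial E(q)\big)^{1/2},\qquad A=\partial v_p(q)\,\Gamma^{-1}.$$

The lower Lipschitz bounds make $\Gamma$ invertible and $A$ nonzero.

On every bounded set, the intensity of the points $N^{1/d}\Gamma(r_j-q)$ converges in $L^1$ to a positive constant. These points therefore converge there, in total variation, to a homogeneous Poisson process. By (10), the rescaled candidates are tight.

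Differentiability at $q$ shows that the rescaled embedding distances converge to Euclidean distances, uniformly on bounded sets. Likewise, the rescaled regional distance from $q$ to a point $u$ converges to $\|Au\|$. The limiting norms are almost surely distinct, and $\sigma$ is almost surely locally constant at the limiting distance matrix. Hence $N^{1/d}f_p$ converges in law to $\min_{j\in\sigma}\|Au_j\|$.

By (10), $N^{1/d}f_p$ has second moments bounded uniformly in $N$ and $q$. We may therefore pass to expectations and then integrate over $q$. Lemma 6 gives the inequality, and $A\ne0$ gives positivity.

**Part 2.** A pool image at sup-norm distance below $R/\beta$ is a candidate. Indeed, it and every image ranked ahead of it are at distance below $R$, and there are only $M$ such images.

Given $q$ and $R$, these $M$ images are independent draws from $\mu$ conditioned on the ball of radius $R$. Choose a plan attaining $d_K$, and let $s\in(0,1]$. For each $H$, each image lies within $R/\beta$ of $q$, and within $sR/\beta$ on $H$, with probability at least $c's^{d_K}$, where $c'=B^{-2}(2\beta)^{-d}$. Therefore

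$$\Pr(f>BsR/\beta\mid q,R)\le K\exp(-c'Ms^{d_K}).$$

Integrate this bound, using its value at $s=1$ on the remaining range up to $B\beta R$. We obtain $\mathbb E[f\mid q,R]\le C_ERM^{-1/d_K}$. Finally, (10) gives $\mathbb ER\le C(M/N)^{1/d}$. Q.E.D.

## D PROOF OF THEOREM 3

We build an encoder whose cosine counts agreements, show that the relevant agreements form a simple pattern, and then follow the MMR steps.

**Encoder.** Put $h=d_K$. Enlarge the sets of a plan attaining $d_K$ to size exactly $h$ and remove repetitions. This leaves a plan $\mathcal H$ with $k\le K$ sets. Use $T$ and $M_0$ from (8), and let $g=\lfloor(N/T)^{1/h}\rfloor$, so that $T\le Ng^{-h}\le2^hT$.

Let $\bar x\in[g]^d$ label the cell of $x$ in the grid of side $1/g$. Two images *agree on $H$* if their labels coincide on $H$. Set $\eta=\min\{\lambda,1-\lambda\}/(3K)$. By Lemma 4, the $g^h\le N$ labels in $[g]^h$ have codes $\phi$ of dimension $\lceil4\eta^{-2}\log N\rceil$. Define

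$$E(x)=k^{-1/2}\big(\phi(\bar x_H)\big)_{H\in\mathcal H}.$$

If two images agree on exactly $j$ sets, their cosine is within $\eta$ of $j/k$.

**Agreement pattern.** Call a pool image an *$H$-match* if it agrees with $q$ on $H$. Consider four events.

1. Every $H$ has a match. This fails with probability at most $Ke^{-T/B}\le\delta/4$.
2. There are at most $M$ matches in total. Their expected number is at most $KB2^hT$, so this fails with probability at most $\delta/4$.
3. No image matches two different sets. Their union has at least $h+1$ elements, so this fails with probability at most $K^2BNg^{-h-1}\le C/g$.
4. If $H\ne H'$, no $H$-match $r$ agrees with a different image $r'$ that is an $H'$-match on any $H''\in\mathcal H$.

For the fourth event, $|H\cap H'|<h$, so some $i\in H''$ lies outside $H$ or outside $H'$. By symmetry, suppose $i\notin H$. Given $q$ and $r'$, the agreements prescribe at least $h+1$ labels of $r$. The failure probability is thus at most $K^3N^2B^2g^{-2h-1}\le C/g$.

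If $g$ exceeds a suitable constant, all four events hold with probability at least $1-\delta$. Otherwise $N$ is bounded, and the theorem follows from $f\le B$ by enlarging $C$.

**MMR steps.** Assume the four events. Matches have cosine at least $1/k-\eta$ with the query, and other images have cosine at most $\eta$. So all matches are candidates, and the first selected image is a match.

Suppose the selected images match distinct sets and some set is still unrepresented. The scores (2) satisfy the following bounds.

- A match for an unrepresented set scores at least $\lambda/k-\eta$.
- A match for a represented set scores at most $(2\lambda-1)/k+\eta$, since it agrees with a selected image on that set.
- Any other candidate scores at most $\eta$.

Since $2\eta<\min\{\lambda,1-\lambda\}/k$, MMR chooses an image of the first kind. After $k$ steps every set is represented, and $f\le B/g\le2B(T/N)^{1/d_K}$. Q.E.D.

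## E ADDITIONAL REMARKS

**Growing candidate budgets.** Let $E$ be bi-Lipschitz and $\lambda>1/2$. At each MMR step after the first, one of the first $K$ candidates is available and has cost at most $\lambda\Delta_{0K}^2$ in (4). Suppose the selected image is at distance $x\Delta_{0K}$ from the query. Its distance to the first selection is at most $(x+1)\Delta_{0K}$. Hence $\lambda x^2-(1-\lambda)(x+1)^2\le\lambda$, which gives

$$x\le\frac1{2\lambda-1}.$$

At GRef's default $\lambda=0.7$, no selection lies beyond $2.5$ times the $K$-th distance.

Consequently, the runs with budget $M_1$ and with any larger budget coincide whenever $\Delta_{0M_1}>\Delta_{0K}/(2\lambda-1)$. In the Poisson limit, this event has probability tending to one as $M_1\to\infty$. Both runs keep the first candidate, so (10) with $M=1$ bounds their second moments of $N^{1/d}f_p$ uniformly. Apply Cauchy–Schwarz on the complementary event, and let $N$ and then $M_1$ tend to infinity. For every sequence of budgets $M_N\to\infty$, MMR satisfies $\liminf_NN^{1/d}\mathbb Ef_p\ge\frac12\ell_p(\text{Top-}K)$.

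**Separate encoders.** The lower bound of Theorem 1 needs the encoder to be shared. Use the grid of Appendix D with $T$ replaced by $KT$, and place the labels in $[g]^h$ at distinct points of the unit circle. Divide each grid cell into $k$ equal slabs, which assigns each image a type $H\in\mathcal H$.

Embed a reference in $(\mathbb R^2)^k$ by filling only the slot of its type, with the circle point of its label on that set. Embed a query by filling every slot and normalizing. The cosine takes its largest possible value exactly when the reference agrees with the query on its own type.

The estimates for events 1 and 2 of Appendix D show that $KM_0$ candidates then contain a match for every set with probability at least $1-\delta$. With region-aware re-ranking, separate encoders of dimension $2K$ therefore attain order $N^{-1/d_K}$ from a constant candidate budget. When $d_K<d$, a shared encoder needs dimension $\Theta(\log N)$ to do the same.
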